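\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\def\keywords#1{\par\noindent{\small\textbf{Keywords:} #1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Var}{\operatorname{Var}}

\title{Phantom Flows: A Factorially Small Annealing Gap on Every Large Time-Expanded Flow Instance, and How Predictions Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study quantum annealing of the binary-encoded penalty QUBO for multi-commodity flow on a time-expanded graph with $T$ layers, and prove that it has no easy large instances. Fix the degree, the number of commodities, and the number $B\ge2$ of bits per variable. For every network with at least a constant and at most a polynomial number of nodes, whatever its links, capacities, demands and polynomially bounded costs, the annealing gap under the standard penalty is at most $T^{-\Omega(T)}$. For bounded width and a unique optimum the gap is $T^{-\Theta(T)}$. If the penalty has a constant relative margin, every schedule that follows the ground state takes time $T^{\Omega(T)}$. The cause is the encoding: quantum fluctuations reward \emph{phantom flows}, which run through the whole horizon and serve no demand. We then prove that predictions remove the obstruction. For any QUBO on $n$ bits with a unique optimum and polynomially bounded integer values, strong random bias fields towards a prediction give a gap $n^{-O(\ell+1)}$, where $\ell$ is the size of the largest dense cluster of prediction errors. For routing, a prediction with normalised error $\eta$ lowers the adiabatic time to $T^{O(1+\eta T)}$. These results answer the two open problems of Nikolidaki (2026).
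\end{abstract}

\keywords{Time-expanded graphs; multi-commodity flow; QUBO; quantum annealing; spectral gap; learning-augmented algorithms}

\section{Introduction}
\label{sec:intro}
Routing in a network whose links change over time is usually modelled on a \emph{time-expanded graph}, which has one copy of every node for each of $T$ time slots. To give such a problem to a quantum annealer, one writes the flows in binary, adds the squared constraints to the cost with a large coefficient $\rho$, and slowly switches off a transverse field~\cite{farhi2000,lucas}. Nikolidaki~\cite{nik} analysed the resulting quadratic unconstrained binary optimization (QUBO) problem for energy-aware multi-commodity flow (EA-MCF), a model of routing in satellite constellations. That paper bounds the treewidth and the operator bond dimension independently of $T$, and shows that the annealing gap is positive when the optimum is unique. It leaves two questions. Does the layered structure keep the gap open as $T$ grows~\cite[Problem~1]{nik}? When, and by how much, does a predicted flow reduce the running time~\cite[Problem~2]{nik}? We answer both.

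\paragraph{Why hard examples are not enough.}
The usual way to show that annealing is slow is to construct an instance with a misleading local minimum. Such an example says little to a network operator, whose instances may look nothing like it. The more useful question is which networks have a large gap. We show that, in the sparse long-horizon regime, none do. This includes single-commodity instances and instances with only one feasible flow.

\paragraph{Structural results.}
Our first result is an effective Hamiltonian for the end of the anneal, with an error bound that holds at every configuration (Proposition~\ref{prop:normal}). If $\gamma$ is the ratio of the transverse field to the penalty, quantum fluctuations add an explicit energy $\gamma^4\Phi(x)$ to the configuration $x$.

Our second result is that $\Phi$ always prefers an infeasible configuration (Proposition~\ref{prop:phantom}). Put one spurious unit of flow on all holding edges of one node. This \emph{phantom flow} violates conservation only in the first and last layers, so its penalty does not grow with $T$. But the value $01$ gains more from fluctuations than the value $00$, and the phantom lowers $\Phi$ by at least $T/11$. It therefore pays for itself once $\gamma$ is of order $T^{-1/4}$. Raising the penalty only rescales $\gamma$.

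Our third result is that the ground state must then tunnel across a barrier of width $\Omega(T)$ to become feasible. This forces a gap $T^{-\Omega(T)}$ (Theorem~\ref{thm:gap}) and an adiabatic time $T^{\Omega(T)}$ (Theorem~\ref{thm:time}). At bounded width, exhaustive search takes time $2^{O(T)}$ and the dynamic programme of~\cite{nik} takes $O(T)$ steps.

\paragraph{Learning-augmented results.}
The fourth result applies to arbitrary QUBOs. We start from a predicted string and add random bias fields that point towards it. The gap is then controlled by the size $\ell$ of the largest connected set of bits of which at least a fifth are mispredicted (Theorem~\ref{thm:warm}). The total number of errors may be far larger than $\ell$. On bounded-degree QUBOs, independent errors at rate $n^{-\Omega(1)}$ are all corrected in polynomial time. With an $O(\log n)$-local driver, a small constant rate suffices (Corollary~\ref{cor:noise}).

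\paragraph{Summary of results.}
For the instances of Definition~\ref{def:adm} with at least a constant number of nodes, the gap is $T^{-\Omega(T)}$ at polynomial width (Theorem~\ref{thm:gap}) and superpolynomially small at any width (Theorem~\ref{thm:wide}). The exponent is tight at bounded width (Corollary~\ref{cor:tight}). A prediction with normalised flow error $\eta$ replaces the time $T^{\Omega(T)}$ by $T^{O(1+\eta T)}$ (Corollary~\ref{cor:routing}).

\paragraph{Techniques.}
At $\gamma\approx T^{-1/4}$ the driver has norm far larger than the penalty, so ordinary perturbation theory does not apply. We use a local Schrieffer--Wolff transformation~\cite{datta,bdl,adhh}, and control its error by acyclicity and flow conservation. An estimate of Agmon type~\cite{agmon} bounds the tunnelling. The warm-start theorem uses a two-variable form of the isolation lemma~\cite{mvv}, and the counting of dense error clusters from the theory of quantum LDPC codes~\cite{kp,gottesman}.

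\paragraph{Related work.}
Crossings between perturbed local minima were proposed as an obstacle to annealing in~\cite{ac,akr,farhi2011}. Altshuler, Krovi and Roland~\cite{akr} saw that, for the squared constraints of Exact Cover, solutions are first distinguished at fourth order. They predicted a factorially small gap by a non-rigorous expansion, and our $\Phi$ is the analogue of their fourth-order term. Small gaps are known for designed Ising chains~\cite{reichardt}, for designed independent-set instances~\cite{schiffer}, and for certain Rydberg encodings of trivial problems~\cite{bombieri}. The closest rigorous result we know is due to Zhao, Wang and Wu~\cite{zww}. They prove a gap $e^{-\Omega(n\log n)}$ for a class of independent-set instances whose definition prescribes the competing states. Their proof, like ours, combines a crossing of two restricted ground energies with a barrier. Here no competitor is assumed: we find one in every instance. For one-hot penalties, Yang~\cite{yang} bounds the rescaled gap by the inverse of the penalty, which does not address the dependence on size.

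Annealing from an initial guess was proposed in~\cite{perdomo}. It was analysed for a mean-field model in~\cite{onl}, and bias fields were studied numerically in~\cite{grass}. We know of no earlier gap bound for general QUBOs in terms of the prediction error.

\paragraph{Organization.}
Section~\ref{sec:background} lists the standard facts we use, and Section~\ref{sec:problem} defines the instances. Section~\ref{sec:effective} derives the effective Hamiltonian. Section~\ref{sec:phantom} constructs phantom flows. Section~\ref{sec:gap} bounds the gap and the adiabatic time. Section~\ref{sec:warm} treats predictions, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background}
\label{sec:background}
This section fixes notation and recalls four standard facts. Operators act on the space with basis $|x\rangle$, $x\in\{0,1\}^n$, and a function of $x$ is identified with a diagonal operator. For a set $I$ of bits, $x\oplus I$ is $x$ with these bits flipped, $X_I|x\rangle=|x\oplus I\rangle$, and $X_i=X_{\{i\}}$. We write $d_H$ for Hamming distance and $\gap(G)$ for the difference between the two lowest eigenvalues of $G$, counted with multiplicity.

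\subsection{Spectral Inequalities}
If $W$ is a symmetric matrix with non-negative entries, then
\begin{equation}
 \sum_{x,y}W(x,y)|\phi(x)\phi(y)|\le\sum_x|\phi(x)|^2\sum_yW(x,y).
 \label{eq:schur}
\end{equation}
If $G$ and $Y$ are real symmetric and $\psi$ is the unit ground state of $G$, with energy $\lambda$, then
\begin{equation}
 \gap(G)\Var_\psi(Y)\le\langle Y\psi,(G-\lambda)Y\psi\rangle=\tfrac12\langle\psi,[Y,[G,Y]]\psi\rangle.
 \label{eq:sumrule}
\end{equation}
Finally, let $G=U-\varepsilon\sum_{I\in\mathcal I}X_I$, where $U$ is diagonal, $\varepsilon>0$, and $\mathcal I$ is a family of non-empty sets that includes all singletons. By Perron--Frobenius the ground state $\psi$ is unique and positive. The eigenvalue equation gives, for real $\phi$,
\begin{equation}
 \langle\phi,(G-\lambda)\phi\rangle=\varepsilon\sum_{\{x,y\}}\psi(x)\psi(y)\Bigl(\frac{\phi(x)}{\psi(x)}-\frac{\phi(y)}{\psi(y)}\Bigr)^2,
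 \label{eq:gsr}
\end{equation}
where the sum is over the pairs with $y=x\oplus I$ for some $I\in\mathcal I$.

\subsection{Adiabatic Runs}
An \emph{adiabatic run of duration $\tau$} for a path $H(s)$ consists of a continuous schedule $s:[0,\tau]\to[0,1]$ from $0$ to $1$ and a unit solution of $\mathrm i\phi'(t)=H(s(t))\phi(t)$ that has weight at least $2/3$ in the ground space of $H(s(t))$ at all times. The schedule may pause, reverse, and depend on the instance.

\begin{proposition}[Adiabatic theorem~\cite{jrs}]
\label{prop:adiabatic}
Let $H(s)$ be affine in $s$, with $\gap(H(s))\ge\Delta>0$ on $[0,1]$. Start in the ground state and use the schedule $s=t/\tau$. At all times, the component of the state orthogonal to the ground state has norm $O\bigl((\|H'\|\Delta^{-2}+\|H'\|^2\Delta^{-3})/\tau\bigr)$.
\end{proposition}

\section{Problem Formulation}
\label{sec:problem}
This section recalls the formulation of~\cite{nik}, states our assumptions, and proves two combinatorial lemmas.

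\subsection{The Time-Expanded Graph and Its QUBO}
The graph has nodes $v_t$ for $v\in V$ and $0\le t<T$. We call $|V|$ the \emph{width}. For $t\le T-2$ there is an uncapacitated \emph{holding edge} $(v_t,v_{t+1})$ for every $v$. There is also a \emph{transmission edge} $e=(u_t,v_{t+1})$, of integer capacity $c_e<2^B$, for every arc $(u,v)$ with $u\ne v$ that is active in slot $t$. Edges have integer costs in $[0,w_{\max}]$, where $w_{\max}\ge1$. Commodity $k\in\{1,\dots,K\}$ must send $r_k$ units, $1\le r_k<2^B$, from a given node of the first layer to a given node of the last. Put $R=\sum_kr_k$.

The integer variables are the flows $f^k_e$ and one slack $z_e$ per transmission edge. Each is written with $B$ bits, and $\omega_i\in\{1,2,\dots,2^{B-1}\}$ is the weight of bit $i$. The constraints are conservation of each commodity at each node, and $\sum_kf^k_e+z_e=c_e$ on each transmission edge. Their residuals form an integer vector $\sum_ix_i\alpha_i-\alpha_0$. Let $N(x)$ be its squared Euclidean norm, so that $x$ is \emph{feasible} exactly when $N(x)=0$. The QUBO and the annealing path are
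\[
 H_p=\cost+\rho N,\qquad H(s)=-(1-s)\sum_{i=1}^nX_i+sH_p .
\]
For $s>0$ we have $H(s)=s\rho\,\widehat H(\gamma)$, where
\begin{equation}
 \widehat H(\gamma)=N+\frac{\cost}{\rho}-\gamma\sum_iX_i,\qquad\gamma=\frac{1-s}{s\rho}.
 \label{eq:scaled}
\end{equation}

\subsection{Admissible Instances}
Fix integers $d,K\ge1$ and $B\ge2$, and reals $\theta\in(0,1]$ and $A\ge1$.

\begin{definition}[Admissible instance]
\label{def:adm}
A feasible instance with $K$ commodities, $B$ bits per variable and penalty $\rho$ is \emph{admissible} if each node meets at most $d$ active arcs per slot, all minimisers of $H_p$ are feasible, and $\theta w_{\max}T\le\rho\le T^A$. The penalty is \emph{separating} if $H_p(y)\ge H_p(x)+\theta\rho$ for all infeasible $y$ and all feasible $x$.
\end{definition}

\begin{remark}[Which penalties are covered]
Let $\rho_0=w_{\max}(T-1)R+1$ be the penalty of~\cite{nik}. Feasible flows cost less than $\rho_0$. So every $\rho\in[\rho_0,T^A]$ is allowed with $\theta=1/2$, and it is separating if $\rho\ge2\rho_0$.

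Suppose all edges cost at least $w_{\min}>0$. Then every $\rho\ge\rho_0$ is separating with $\theta=w_{\min}/(2w_{\max})$. This is clear for $N(y)\ge2$. If $N(y)=1$, then $y$ conserves flow, because the conservation residuals of a commodity sum to zero. Hence $\cost(y)\ge w_{\min}(T-1)R\ge\theta\rho_0$, which gives the claim. Moreover, comparison with the zero flow shows that all minimisers can be feasible only if $\rho\ge w_{\min}(T-1)/2^{B+1}$. For a bounded ratio $w_{\max}/w_{\min}$, the lower bound on $\rho$ is thus no restriction.
\end{remark}

Until the end of Section~\ref{sec:gap}, instances are admissible. The letters $C$ and $c$ denote positive constants that depend only on $d,K,B,\theta,A$ and on the parameters $\Lambda,k_0$ of Proposition~\ref{prop:normal}. We assume that $T$ is large in terms of these. Note that $n\le C|V|T$, that all residuals are at most $C$ in absolute value, and that each bit shares a constraint with at most $C$ others. Connectivity of a set of bits refers to this adjacency.

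\subsection{Two Properties of the Constraints}
Let $x^0$ be the \emph{empty configuration}, with all flows zero and $z_e=c_e$. We say that $x$ is \emph{quiet on} $I$ if it satisfies every constraint that involves a bit of $I$.

\begin{lemma}[Size]
\label{lem:size}
Every $x$ satisfies $d_H(x,x^0)\le CT(N(x)+1)$.
\end{lemma}
\begin{proof}
Summing the conservation residuals over layers $0,\dots,t$ shows that the total flow from layer $t$ to layer $t+1$ is at most $R+N(x)$. So at most $T(R+N(x))$ flow variables are non-zero. A slack differs from $c_e$ only if its edge carries flow or its constraint is violated.\qed
\end{proof}

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $x$ be quiet on $J\ne\emptyset$, and let $N(x\oplus J)=N(x)$. Then $|J|\ge5$, and some flow bit in $J$ equals $1$ in $x$.
\end{lemma}
\begin{proof}
Constraints not involving $J$ keep their residuals, so the others remain satisfied. The change in the flow of each commodity is therefore a circulation. One of these is non-zero, since otherwise the slacks would not change either. Its support contains an undirected cycle. The graph is simple and bipartite, so the cycle has at least four edges. The holding edges form disjoint paths, so the cycle has a transmission edge, and on that edge a second variable must change. Thus $|J|\ge5$. If all flow bits in $J$ were $0$ in $x$, the circulation would be non-negative, which is impossible in an acyclic digraph.\qed
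\end{proof}

\section{The Effective Hamiltonian}
\label{sec:effective}
This section shows that $\widehat H(\gamma)$ is nearly diagonal after a change of basis when $\gamma=O(T^{-1/4})$.

\subsection{The Fluctuation Energy}
Put $a_i=\|\alpha_i\|^2$ and $b_{ij}=2\langle\alpha_i,\alpha_j\rangle$. Then $a_i$ equals $\omega_i^2$ for a slack bit, $2\omega_i^2$ for a holding bit, and $3\omega_i^2$ for a flow bit on a transmission edge. For $i\ne j$,
\begin{equation}
 |b_{ij}|\le\tfrac45(a_i+a_j).
 \label{eq:nonres}
\end{equation}
Indeed, for two bits of one variable, $\alpha_i$ and $\alpha_j$ are parallel and their lengths differ by a factor of at least $2$. Bits of different variables share at most one constraint. If they do, then $|b_{ij}|=2\omega_i\omega_j$, and $a_i+a_j\ge2\sqrt2\,\omega_i\omega_j$ because one of them is a flow bit.

\begin{definition}[Fluctuation energy]
With $\sigma_i=1-2x_i$ and $\sigma_i^0=1-2x_i^0$, let
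\[
 \kappa_{ij}=\frac{b_{ij}}{a_i^2a_j^2\bigl(1-b_{ij}^2/(a_i+a_j)^2\bigr)},\qquad
 \Phi(x)=\sum_{i<j}\kappa_{ij}\bigl(\sigma_i\sigma_j-\sigma^0_i\sigma^0_j\bigr),\qquad
 \Psi_\gamma=N+\frac{\cost}{\rho}+\gamma^4\Phi .
\]
\end{definition}

\subsection{Normal Form}
\begin{proposition}[Normal form]
\label{prop:normal}
Fix $\Lambda\ge1$ and an integer $k_0\ge5$, and let $\mu=(\Lambda/T)^{1/4}$. There are a real antisymmetric matrix $S(\gamma)$ and a scalar $e(\gamma)$, both polynomial in $\gamma$, with $S(0)=0$, such that the following holds for $0\le\gamma\le\mu$. We have $\|S'(\gamma)\|\le Cn$ and
\[
 G(\gamma):=\mathrm e^{S(\gamma)}\widehat H(\gamma)\,\mathrm e^{-S(\gamma)}-e(\gamma)=\Psi_\gamma+\Xi(\gamma),
\]
where, for every $x$,
\begin{equation}
 \sum_y|\Xi(y,x)|\,T^{d_H(x,y)/25}\le CT^{-1/20}\bigl(N(x)+1\bigr)+nT^{-k_0/5}.
 \label{eq:row}
\end{equation}
The matrix $\gamma\,\Xi'(\gamma)$ satisfies the same bound.
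\end{proposition}

\begin{proof}
\emph{Step 1: the transformation.} Write $\cost/\rho=\sum_it_ix_i$, where $0\le t_i\le2^B/(\theta T)$. Give each bit its own field, and regard
\[
 \widehat H(z)=N+\sum_it_ix_i-\sum_i\gamma_iX_i
\]
as a function of the variables $z=(\gamma_i,t_i)_{i}$. For a non-constant monomial $m$ in these variables, let $|m|$ be its degree and $I(m)$ the set of bits whose variables occur in it. Let $J(m)$ be the set of $i$ for which $\gamma_i$ has odd exponent.

An operator has \emph{type $m$} if it maps $|x\rangle$ to $g(x)|x\oplus J(m)\rangle$, where $g(x)$ depends only on the bits in $I(m)$ and on the residuals of the constraints involving them. Its norm is $\max|g|$. Types multiply under products. Commutation with $N$ preserves the type and multiplies the norm by at most $C|m|$. Operators of types $m$ and $m'$ commute unless some constraint involves both $I(m)$ and $I(m')$.

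We choose $S=\sum_{1\le|m|\le k_0}m(z)S_m$ by induction on the degree. Expand
\[
 \mathrm e^{S}\widehat H\mathrm e^{-S}=\sum_{q\ge0}\frac{\operatorname{ad}_S^q(\widehat H)}{q!}=N+\sum_mm(z)\,G_m .
\]
For $|m|\le k_0$ we have $G_m=[S_m,N]+Y_m$, where $Y_m$ involves only those $S_{m'}$ with $|m'|<|m|$. By induction $Y_m$ is real symmetric of type $m$, and it vanishes unless $I(m)$ is connected. Set
\[
 S_m(y,x)=\frac{Y_m(y,x)}{N(y)-N(x)}\quad\text{if }N(y)\ne N(x),\qquad S_m(y,x)=0\quad\text{otherwise}.
\]
Then $S_m$ is antisymmetric of type $m$, and $[G_m,N]=0$ for $|m|\le k_0$. Since $N$ is integer-valued, $\|S_m\|\le\|Y_m\|\le C$. Also $S_m=0$ if $J(m)=\emptyset$. Once all $\gamma_i$ are set to $\gamma$, these facts give $S(0)=0$ and $\|S'\|\le Cn$.

\emph{Step 2: size of the coefficients.} Every $G_m$ has type $m$ and vanishes unless $I(m)$ is connected. For each bit $i$ and each $j\ge1$,
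\begin{equation}
 \sum_{m:\ |m|=j,\ i\in I(m)}\|G_m\|\le C^j.
 \label{eq:local}
\end{equation}
To see this, expand $\operatorname{ad}^q_S(\widehat H)$, $q\le j$, into nested commutators whose innermost term is some $x_{i'}$, $X_{i'}$ or $[S_{m'},N]$. That term lies within distance $j$ of $i$, which leaves at most $C^j$ choices. At the $l$-th commutator, at most $Cl$ terms of $S$ give a non-zero result, and each multiplies the norm by at most $C$. The total is at most $C^{j+q}q!$. Dividing by $q!$ and summing over $q$ gives~\eqref{eq:local}.

\emph{Step 3: low orders.} Call $m$ \emph{low} if it is a single $t_i$, or a monomial of degree at most $4$ in the $\gamma_i$ alone. Clearly $G_{t_i}=x_i$. Let $m$ be another low monomial, and let $x$ be quiet on $I(m)$. If $J(m)\ne\emptyset$, then $G_m|x\rangle=0$, by $[G_m,N]=0$ and Lemma~\ref{lem:rigid}. The remaining monomials are $\gamma_i^2$, $\gamma_i^4$ and $\gamma_i^2\gamma_j^2$.

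Let $x$ be quiet on $\{i,j\}$, and set all variables except $\gamma_i,\gamma_j$ to zero. The span of the four states $|x\oplus J\rangle$, $J\subseteq\{i,j\}$, is invariant under $\widehat H$ and $S$. On these states $N-N(x)$ takes the values $0$, $a_i$, $a_j$ and $a_i+a_j+b_{ij}\sigma_i\sigma_j$. The last is positive by~\eqref{eq:nonres}. We have just seen that $|x\rangle$ is an eigenvector of $\mathrm e^S\widehat H\mathrm e^{-S}$ up to an error $O(|z|^5)$. So its diagonal entry agrees through order four with the lowest eigenvalue of this $4\times4$ block. By non-degenerate perturbation theory, that eigenvalue is, through order four,
\[
 N(x)-\frac{\gamma_i^2}{a_i}-\frac{\gamma_j^2}{a_j}
 +\Bigl(\frac{\gamma_i^2}{a_i}+\frac{\gamma_j^2}{a_j}\Bigr)\Bigl(\frac{\gamma_i^2}{a_i^2}+\frac{\gamma_j^2}{a_j^2}\Bigr)
 -\frac{\gamma_i^2\gamma_j^2\,(1/a_i+1/a_j)^2}{a_i+a_j+b_{ij}\sigma_i\sigma_j}.
\]
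The same argument applies to a single bit. Define diagonal operators
\[
 D_{t_i}=x_i,\qquad D_{\gamma_i^2}=-\frac1{a_i},\qquad D_{\gamma_i^4}=\frac1{a_i^3},\qquad
 D_{\gamma_i^2\gamma_j^2}=\kappa_{ij}\Bigl(\sigma_i\sigma_j-\frac{b_{ij}}{a_i+a_j}\Bigr),
\]
and $D_m=0$ for the other low $m$. Comparing coefficients, $G_m|x\rangle=D_m|x\rangle$ whenever $m$ is low and $x$ is quiet on $I(m)$.

\emph{Step 4: intermediate orders.} Let $|m|\le k_0$ with $m$ not low. Suppose that $x$ is quiet on $I(m)$ and agrees with $x^0$ there. If $J(m)\ne\emptyset$, then $G_m|x\rangle=0$ by the second part of Lemma~\ref{lem:rigid}. If $J(m)=\emptyset$, the definition of type shows that the diagonal entry is the same for all such $x$. In both cases $G_m|x\rangle=D_m|x\rangle$ for a scalar $D_m$. We take $D_m=0$ if no such $x$ exists, and also if $|m|>k_0$.

\emph{Step 5: the remainder.} Set every $\gamma_i$ to $\gamma$. Then $N+\sum_mm(z)D_m=\Psi_\gamma+e(\gamma)$ for a scalar polynomial $e$, and $\Xi=\sum_mm(z)(G_m-D_m)$. The term indexed by $m$ flips at most $|m|$ bits, so it enters~\eqref{eq:row} with weight at most $m(z)T^{|m|/25}$. Each factor $\gamma$ contributes at most $CT^{-21/100}$ to this weight, and each factor $t_i$ at most $CT^{-24/25}$. Fix $x$.
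\begin{enumerate}
\item At most $CN(x)$ low terms are non-zero on $|x\rangle$. Each has weight at most $CT^{-21/100}$.
\item At most $C(N(x)+d_H(x,x^0))\le CT(N(x)+1)$ terms from Step~4 are non-zero on $|x\rangle$, by Lemma~\ref{lem:size}. Each contains five factors $\gamma$, or a factor $t_i$ and one further factor. So each has weight at most $CT^{-21/20}$.
\item By~\eqref{eq:local}, the terms with $|m|>k_0$ contribute at most $n\sum_{j>k_0}(CT^{-21/100})^j\le nT^{-k_0/5}$.
\end{enumerate}
This proves~\eqref{eq:row}. Applying $\gamma\,d/d\gamma$ multiplies the term indexed by $m$ by at most $|m|$, which affects only the constants.\qed
\end{proof}

\section{Phantom Flows}
\label{sec:phantom}
This section shows that the fluctuation energy prefers an infeasible configuration to all feasible ones. For $M\le K|V|$, choose $M$ distinct pairs $(v,k)$. Let $y_M$ be obtained from $x^0$ by setting $f^k_e=1$ on all holding edges $e$ of $v$, for each chosen pair. Conservation fails only in the first and last layers, and
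\begin{equation}
 N(y_M)\le2M+2K4^B,\qquad\cost(y_M)/\rho\le M/\theta .
 \label{eq:phantomcost}
\end{equation}

\begin{lemma}[Gain of a phantom]
\label{lem:gain}
$\Phi(y_M)\le-MT/11$.
\end{lemma}
\begin{proof}
The flipped bits are the weight-one bits on $M$ holding paths. All their neighbours are flow bits, which have $\sigma^0=1$. Hence $\Phi(y_M)=-2\sum\kappa_{ij}$, summed over flipped $i$ and unflipped $j$. Different pairs $(v,k)$ share no constraint, so we may treat one pair at a time.

Let $j$ be a bit of commodity $k$ on a transmission edge at $v_t$, with $0<t<T-1$. It is adjacent to two flipped bits of this path, one entering $v_t$ and one leaving it. Their values of $\kappa_{ij}$ are opposite and cancel. The first and last layers contribute at most $C$.

The other neighbours are the bits of weight $\omega\ge2$ on the holding path itself. Here $a_i=2$ and $a_j=2\omega^2$. Write $\kappa_\omega(b)$ for $\kappa_{ij}$ as a function of $b=b_{ij}$. There are $T-1$ pairs on a common edge, with $b=4\omega$, and $2(T-2)$ pairs on consecutive edges, with $b=-2\omega$. The function $\kappa_\omega$ is odd, and $\kappa_\omega(b)/b$ is positive and increases with $|b|$. So $\kappa_\omega(4\omega)-2\kappa_\omega(2\omega)>0$ for each $\omega$. The weight $\omega=2$ is present because $B\ge2$, and
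\[
 \kappa_2(8)-2\kappa_2(4)=\frac{25}{288}-\frac{25}{672}=\frac{25}{504}.
\]
Thus $\Phi(y_M)\le-M\bigl(\frac{25}{252}(T-2)-C\bigr)$, and $\frac{25}{252}>\frac1{11}$.\qed
\end{proof}

The cancellation in this proof is the reason the links of the network play no role.

\begin{proposition}[Phantoms beat every feasible flow]
\label{prop:phantom}
There are constants $M$, $v_0=O(2^B(d+K))$ and $\Lambda\ge11(4+1/\theta)$, depending only on $d,K,B,\theta$, with the following property. If $|V|\ge v_0$ and $\mu=(\Lambda/T)^{1/4}$, then $\Psi_\mu(y_M)\le\Psi_\mu(x)-2$ for every feasible $x$.
\end{proposition}
\begin{proof}
By~\eqref{eq:nonres}, $|\kappa_{ij}|=O\bigl((\omega_i\omega_j)^{-3}\bigr)$. Changing one integer variable therefore changes $\Phi$ by $O(d+K)$. A feasible $x$ differs from $x^0$ in at most $2RT$ variables. So $\Phi(x)\ge-C_1T$ for an integer $C_1=O(2^BK(d+K))$, and $\Psi_\mu(x)\ge-C_1\Lambda$. Take
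\[
 M=11(C_1+1),\qquad v_0=\lceil M/K\rceil,\qquad\Lambda=(4+1/\theta)M+2K4^B.
\]
By~\eqref{eq:phantomcost} and Lemma~\ref{lem:gain}, $\Psi_\mu(y_M)\le(\Lambda-2)-(C_1+1)\Lambda=-C_1\Lambda-2$.\qed
\end{proof}

From now on $M$, $v_0$, $\Lambda$ and $\mu$ have these values.

\section{The Annealing Gap}
\label{sec:gap}
This section proves the main results on the gap and the adiabatic time. For $0<\gamma\le\mu$, let $\psi=\psi_\gamma$ be the real unit ground state of $G(\gamma)$, which is unique up to sign, and let $\lambda$ be its energy. As $\gamma\to0$, every limit point of $\psi_\gamma$ is a ground state of $H_p$, and so is supported on feasible configurations.

\subsection{A Factorially Small Gap}
\begin{theorem}[Every instance has a factorially small gap]
\label{thm:gap}
There are $c>0$ and $T_0$, depending only on $d,K,B,\theta,A$, such that every admissible instance with $T\ge T_0$ and $v_0\le|V|\le T^A$ satisfies
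\[
 \gap(H(s))\le T^{-cT}\qquad\text{for some }s\in(0,1).
\]
\end{theorem}
\begin{proof}
Take $k_0=5\lceil A\rceil+10$. The right-hand side of~\eqref{eq:row} is then at most $\delta(N(x)+1)$, where $\delta=CT^{-1/20}$. By~\eqref{eq:schur}, $\pm\Xi\le\delta(N+1)$ as quadratic forms. Let $\Psi^*$ be the minimum of $\Psi_\gamma$ over feasible configurations. Then $\lambda\le\Psi^*+\delta$.

\emph{The barrier.} Let $F(x)$ be the Hamming distance from $x$ to the feasible set. For some constant $C_2$, flipping one bit changes each of $\cost/\rho$ and $\gamma^4\Phi$ by at most $C_2/T$. Put $q=\lfloor T/(16C_2)\rfloor$. Over $2q$ flips their sum changes by at most $1/4$. Since $N\ge1$ on infeasible configurations,
\begin{equation}
 \Psi_\gamma(x)\ge\Psi^*+\tfrac34N(x)\qquad\text{whenever }F(x)\le2q .
 \label{eq:barrier}
\end{equation}

\emph{Decay inside the barrier.} Let $\chi=\max\{0,\,q-|F-q|\}$ and $u=T^{\chi/25}$. Then $u(x)/u(y)\le T^{d_H(x,y)/25}$. Applying~\eqref{eq:schur} and~\eqref{eq:row} to the vector $u\psi$ gives
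\[
 0=\langle u^2\psi,(G-\lambda)\psi\rangle\ge\sum_xu(x)^2\psi(x)^2\bigl[\Psi_\gamma(x)-\lambda-\delta(N(x)+1)\bigr].
\]
Where $\chi>0$ we have $1\le F\le2q$, so the bracket is at least $1/2$ by~\eqref{eq:barrier}. Elsewhere $u=1$ and the bracket is at least $-Cn$. Therefore $\|u\psi\|^2\le Cn$.

Let $P$ project onto the configurations with $F\le q$. If exactly one of $x,y$ has $F\le q$, then $|F(y)-q|\le d_H(x,y)$, and so $T^{d_H(x,y)/25}u(y)\ge T^{q/25}$. The matrix with entries $|\Xi(x,y)|T^{d_H(x,y)/25}$ has norm at most $Cn$. It follows that
\begin{equation}
 \|(G-\lambda)P\psi\|=\|[\Xi,P]\psi\|\le\zeta:=Cn^{3/2}T^{-q/25}.
 \label{eq:zeta}
\end{equation}
Let $\lambda_{\rm in}$ and $\lambda_{\rm out}$ be the lowest eigenvalues of the compressions of $G$ to the ranges of $P$ and $1-P$. Both are at least $\lambda$, and~\eqref{eq:zeta} gives
\begin{equation}
 (\lambda_{\rm in}-\lambda)\|P\psi\|^2\le\zeta,\qquad(\lambda_{\rm out}-\lambda)\|(1-P)\psi\|^2\le\zeta .
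 \label{eq:weights}
\end{equation}

\emph{The crossing.} By~\eqref{eq:barrier}, $\lambda_{\rm in}\ge\Psi^*-\delta$. At $\gamma=\mu$, Proposition~\ref{prop:phantom} gives $\Psi_\mu(y_M)\le\Psi^*-2$. So $F(y_M)>2q$ by~\eqref{eq:barrier}, and $\lambda_{\rm out}\le\Psi^*-2+C\delta$. Thus
\begin{equation}
 \lambda_{\rm out}(\mu)\le\lambda_{\rm in}(\mu)-1,
 \label{eq:atmu}
\end{equation}
and $\|P\psi_\mu\|^2\le\zeta$. On the other hand, $\|P\psi_\gamma\|^2\to1$ as $\gamma\to0$. By continuity, $\|P\psi_\gamma\|^2=1/2$ for some $\gamma\in(0,\mu)$. There $(2P-1)\psi$ is a unit vector orthogonal to $\psi$, and its energy is at most $\lambda+2\zeta$ by~\eqref{eq:zeta}. By~\eqref{eq:scaled}, the corresponding $H(s)$ has gap at most $2\rho\zeta$. Since $n$ and $\rho$ are polynomial in $T$, this is at most $T^{-cT}$.\qed
\end{proof}

\subsection{The Adiabatic Time}
A small gap does not by itself imply a lower bound on time. We obtain one by showing that the ground state changes almost completely within a factorially short interval of $s$.

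\begin{theorem}[Every adiabatic run is factorially long]
\label{thm:time}
In the setting of Theorem~\ref{thm:gap}, suppose that the penalty is separating. Then, after adjusting $c$ and $T_0$, every adiabatic run for $H(s)$ has duration at least $T^{cT}$.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof and put $D(\gamma)=\lambda_{\rm out}-\lambda_{\rm in}$. The family $G$ is analytic. So both eigenvalues are continuous and piecewise analytic, and on each piece the derivative is the expectation of $G'$ in a lowest eigenvector of the compression. The term $\gamma^4\Phi$ cancels in
\[
 G-\tfrac\gamma4G'=N+\cost/\rho+\bigl(\Xi-\tfrac\gamma4\Xi'\bigr),
\]
and the last bracket is bounded by $2\delta(N+1)$ as a quadratic form.

Let $\beta\le R/\theta$ be the maximum of $\cost/\rho$ over feasible configurations. On the range of $1-P$ we have $N\ge1$ and $N+\cost/\rho\ge\beta+\theta$. Hence
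\[
 \lambda_{\rm out}-\tfrac\gamma4\lambda_{\rm out}'\ge(1-4\delta)(\beta+\theta).
\]
On the range of $P$ we have $\cost/\rho\le\beta+N$. Also $\lambda_{\rm in}\le\Psi^*+\delta$, so by~\eqref{eq:barrier} every lowest eigenvector there has $\langle N\rangle\le4\delta$. Hence $\lambda_{\rm in}-\frac\gamma4\lambda_{\rm in}'\le\beta+C\delta$. Subtracting gives $D-\frac\gamma4D'\ge\theta/2$, that is,
\begin{equation}
 (\gamma^{-4}D)'\le-2\theta\gamma^{-5}.
 \label{eq:slope}
\end{equation}

We have $D(0)>0$, and $D(\mu)\le-1$ by~\eqref{eq:atmu}. Let $\gamma_*\in(0,\mu)$ be a zero of $D$, and put
\[
 \gamma_-=\gamma_*(1-\sqrt\zeta),\qquad\gamma_+=\min\{\mu,\ \gamma_*(1+\sqrt\zeta)\}.
\]
Integrating~\eqref{eq:slope}, or using~\eqref{eq:atmu} if $\gamma_+=\mu$, gives $D(\gamma_-)\ge\theta\sqrt\zeta/2$ and $D(\gamma_+)\le-\theta\sqrt\zeta/2$. By~\eqref{eq:weights}, both $\|(1-P)\psi_{\gamma_-}\|^2$ and $\|P\psi_{\gamma_+}\|^2$ are at most $2\sqrt\zeta/\theta$. The matrices $\mathrm e^{S(\gamma_\pm)}$ differ by at most $Cn\sqrt\zeta$. So the ground states $\Omega_\pm$ of $H(s_\pm)$, where $s_\pm=1/(1+\rho\gamma_\pm)$, have overlap $o(1)$. Moreover $0<s_--s_+\le\sqrt\zeta$, because $|ds/d\log\gamma|\le1/4$.

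Every schedule has an interval $[t_1,t_2]$ on which it goes from $s_+$ to $s_-$ without leaving $[s_+,s_-]$. On this interval $\|H(s(t))-H(s_+)\|\le C\rho n\sqrt\zeta$. Duhamel's formula gives
\[
 |\langle\Omega_+,\phi(t_2)\rangle|\ge|\langle\Omega_+,\phi(t_1)\rangle|-C\tau\rho n\sqrt\zeta\ge\sqrt{2/3}-C\tau\rho n\sqrt\zeta .
\]
But $\phi(t_2)$ has weight at least $2/3$ on $\Omega_-$, so the left-hand side is at most $\sqrt{1/3}+o(1)$. Therefore $\tau\ge c/(\rho n\sqrt\zeta)$.\qed
\end{proof}

\subsection{Networks of Arbitrary Width}
\begin{theorem}[No upper bound on the width]
\label{thm:wide}
For every $a>0$ there is $T_0$, depending only on $a,d,K,B,\theta,A$, such that every admissible instance with $T\ge T_0$ and $|V|\ge v_0$ has $\gap(H(s))\le T^{-a}$ for some $s\in(0,1)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gap} we may assume $|V|\ge T$. Let $k_0\ge10$, so that $nT^{-k_0/5}\le C|V|/T$. By~\eqref{eq:phantomcost}, Lemma~\ref{lem:gain} and $\Lambda\ge11(4+1/\theta)$, we have $\Psi_\mu(y_{|V|})\le-2|V|+C$. With~\eqref{eq:row} this gives $\lambda(\mu)\le-|V|$. By Lemma~\ref{lem:size}, $\mu^4|\Phi|\le C(N+1)$, and so $G(\mu)\ge-C(N+1)-C|V|/T$. Thus the ground-state expectation $\langle N\rangle$ is at least $c|V|\ge c'n/T$ at $\gamma=\mu$. It tends to $0$ as $\gamma\to0$.

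Let $\Delta$ be the infimum of $\gap(G(\gamma))$ on $(0,\mu]$. We may assume $\Delta>0$. Up to a scalar, $G=N+\sum_mm(z)G_m$, and only the terms with $|m|>k_0$ fail to commute with $N$. So~\eqref{eq:local} gives $\|[N,[G,N]]\|\le nT^{-k_0/5}$. It also gives $\|[G',[G,G']]\|\le Cn$, because terms with non-adjacent supports commute and the derivative of $m(z)$ is at most $|m|\mu^{|m|-1}$. First-order perturbation theory gives $\|\psi'\|\le\sqrt{\Var_\psi(G')}/\Delta$. Hence, by~\eqref{eq:sumrule},
\[
 \Bigl|\frac{d\langle N\rangle}{d\gamma}\Bigr|\le\frac{2\sqrt{\Var_\psi(N)\Var_\psi(G')}}{\Delta}\le\frac{CnT^{-k_0/10}}{\Delta^2}.
\]
Integrating over $(0,\mu]$ yields $\Delta^2\le CT^{1-k_0/10}$. Since $\gap(H(s))\le T^A\gap(G(\gamma))$, it suffices to take $k_0$ large.\qed
\end{proof}

\subsection{A Matching Lower Bound}
The next lemma is stated for general drivers, because Section~\ref{sec:warm} uses it again.

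\begin{lemma}[Gap from a small low-energy set]
\label{lem:lower}
Let $\mathcal I$ be a family of $\nu$ non-empty sets of bits that includes all singletons. Let $U$ be diagonal with $\max U-\min U\le U_0$, and let $\varepsilon>0$. Suppose that any two points of $Z=\{x:U(x)\le\min U+4\nu\varepsilon\}$ are joined by at most $r\ge1$ moves $x\mapsto x\oplus I$, $I\in\mathcal I$. Then
\[
 \gap\Bigl(U-\varepsilon\sum_{I\in\mathcal I}X_I\Bigr)\ge\frac{\varepsilon}{2r^2\,(\nu+1)^r\,(\nu+U_0/\varepsilon)^{2r}} .
\]
\end{lemma}
\begin{proof}
Call the operator $G$ and its two lowest eigenvalues $\lambda_0<\lambda_1$. Assume $\min U=0$, so that $-\nu\varepsilon\le\lambda_0\le0$. The positive ground state satisfies $(U(x)-\lambda_0)\psi(x)=\varepsilon\sum_I\psi(x\oplus I)$. So one move changes $\psi$ by a factor of at most $\Theta=\nu+U_0/\varepsilon$.

We may assume $\lambda_1\le\nu\varepsilon$, since otherwise the claim is immediate. A real eigenvector for $\lambda_1$ has non-zero positive and negative parts. Let $\phi_+$ and $\phi_-$ be these parts, normalised. The off-diagonal entries of $G$ are non-positive, so $\langle\phi_\pm,G\phi_\pm\rangle\le\lambda_1$. Hence $\langle\phi_\pm,U\phi_\pm\rangle\le2\nu\varepsilon$, and both vectors have weight at least $1/2$ on $Z$. There are thus $x,y\in Z$ with $\phi_+(x)^2\ge1/(2|Z|)$ and $\phi_+(y)=0$.

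On a path of at most $r$ moves from $x$ to $y$, we have $\psi\ge\Theta^{-r}\psi(x)$, and some move changes $\phi_+/\psi$ by at least $\phi_+(x)/(r\psi(x))$. By~\eqref{eq:gsr}, $\lambda_1-\lambda_0\ge\varepsilon\,\Theta^{-2r}\phi_+(x)^2/r^2$. Finally, $|Z|\le(\nu+1)^r$.\qed
\end{proof}

\begin{corollary}[The gap at bounded width]
\label{cor:tight}
Fix $|V|\ge v_0$. Uniformly over admissible instances with an integer penalty and a unique optimal flow, $\min_s\gap(H(s))=T^{-\Theta(T)}$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:gap}. If $1-s\le1/(8n)$, the gap is at least $s-2n(1-s)\ge1/2$. Otherwise apply Lemma~\ref{lem:lower} with $U=sH_p$, $\varepsilon=1-s$ and $r=\nu=n=O(T)$.\qed
\end{proof}

\begin{remark}[A fixed penalty]
Problem~1 of~\cite{nik} is phrased with $\rho$ independent of $T$. The answer is negative in that form too. Take any family with $B\ge2$ and unique optima, and add a node with no links and zero holding costs. The bits of one commodity at this node form an independent subsystem, whose gap bounds the total gap from above. Its cost is zero and its only feasible configuration is empty. The lower bound on $\rho$ served only to make $\cost/\rho$ small. So the proof of Theorem~\ref{thm:gap} applies to this subsystem for any fixed $\rho>0$, with $M=1$ and $\Lambda=44$.
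\end{remark}

\begin{remark}[Scope]
The results are asymptotic, and we make no claim for horizons as short as the $T\le60$ of the satellite example in~\cite{nik}. Theorem~\ref{thm:time} concerns runs that follow the ground state. It does not exclude protocols that leave the ground state and return to it.
\end{remark}

\section{Learning-Augmented Routing}
\label{sec:warm}
This section proves a running-time guarantee for warm starts. Let $E:\{0,1\}^n\to\mathbb Z$, $n\ge2$, be any quadratic function with a unique minimiser $x^*$, and let $L=\max E-\min E$. A set of bits is now \emph{connected} if it is connected in the interaction graph of $E$. The prediction $\hat x$ is an arbitrary string, and $\mathcal E$ is the set of bits where it differs from $x^*$.

\subsection{The Warm-Started Path}
\begin{definition}[Cluster error]
The \emph{cluster error} $\ell$ of $\hat x$ is the largest size of a connected set $J$ with $|J\cap\mathcal E|\ge|J|/5$. We put $\ell=0$ if $\mathcal E=\emptyset$. In particular $\ell\le5|\mathcal E|$.
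\end{definition}

For $m\ge1$, let $\mathcal I_m$ be the family of non-empty connected sets of at most $m$ bits, and let $\nu=|\mathcal I_m|$. Put $h=128\,n^4\nu L$; any upper bound on $L$ may be used throughout. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[1,2]$, and let $\pi_i(x)=\mathbf 1[x_i\ne\hat x_i]$. The warm-started path is
\[
 H_{\hat x}(s)=(1-s)\Bigl(h\sum_i\xi_i\pi_i-\sum_{I\in\mathcal I_m}X_I\Bigr)+sE .
\]
For $m=1$ this is the usual transverse-field path with added one-qubit bias fields.

\begin{theorem}[Gap of a warm start]
\label{thm:warm}
There is an absolute constant $C$ such that, for every $E$ and $\hat x$, the following holds with probability at least $1-1/n$ over $\xi$, simultaneously for all $s\in[0,1]$.
\begin{enumerate}
\item[(i)] If $m=1$, then $\gap(H_{\hat x}(s))\ge(nL)^{-C(\ell+1)}$.
\item[(ii)] If $m\ge\ell$, then $\gap(H_{\hat x}(s))\ge(\nu L)^{-C}$.
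\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varepsilon=1/h$ and $g=s/((1-s)h)$. If $g\ge3n$, including $s=1$, then $s\ge0.99$. The diagonal part has gap at least $s-2n(1-s)h\ge s/3$, and the off-diagonal part has norm at most $s/100$. So the gap is at least $1/4$.

For $0\le g\le3n$ we have $(1-s)h\ge1/(4n)$ and
\[
 H_{\hat x}(s)=(1-s)h\Bigl(U_g-\varepsilon\sum_{I\in\mathcal I_m}X_I\Bigr),\qquad U_g=gE+\sum_i\xi_i\pi_i .
\]
Let $\delta_0=4\nu\varepsilon=1/(32n^4L)$ and $Z_g=\{x:U_g(x)\le\min U_g+\delta_0\}$. Let $x_g$ be a minimiser of $U_g$. We show that every other point of $Z_g$ is $x_g\oplus I$ for a connected $I$ with $|I|\le\ell$.

\emph{Differences are connected.} Suppose that $x_g\oplus(I\cup I')\in Z_g$, where $I$ and $I'$ are non-empty, disjoint and non-adjacent. The two flips change $U_g$ additively, and each change is non-negative. So $x_g\oplus I$ and $x_g\oplus I'$ also lie in $Z_g$. For $i\in I$ and $j\in I'$, the pair $(\pi_i,\pi_j)$ therefore takes all four values on $Z_g$.

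Fix $i\ne j$. We bound the probability that this happens for some $g$. Let $V_{ab}(g)$ be the minimum of $U_g-\xi_i\pi_i-\xi_j\pi_j$ subject to $(\pi_i,\pi_j)=(a,b)$. The event forces $(\xi_i,\xi_j)$ to lie within $\delta_0$, in the maximum norm, of the curve
\[
 g\longmapsto\bigl(V_{00}(g)-V_{10}(g),\ V_{00}(g)-V_{01}(g)\bigr),\qquad0\le g\le3n .
\]
This curve does not depend on $\xi_i,\xi_j$, and its coordinates are $L$-Lipschitz. Its $\delta_0$-neighbourhood is covered by $4nL/\delta_0$ squares of side $4\delta_0$, so the probability is at most $64nL\delta_0$. The union over all pairs has probability at most $32n^3L\delta_0=1/n$. We work outside this event.

\emph{Differences are small.} Let $y\in Z_g$, and let $I$ be a connected component of the set where $y$ differs from $x^*$. Then $E(y)-E(y\oplus I)=E(x^*\oplus I)-E(x^*)\ge0$, and so
\[
 1>\delta_0\ge U_g(y)-U_g(y\oplus I)\ge|I\setminus\mathcal E|-2|I\cap\mathcal E| .
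\]
By integrality $|I\setminus\mathcal E|\le2|I\cap\mathcal E|$. The same holds with $x_g$ in place of $y$. Let $J$ be a component of the set where at least one of $x_g,y$ differs from $x^*$. It is a union of components for $x_g$ and components for $y$. Summing over both families gives $|J\setminus\mathcal E|\le4|J\cap\mathcal E|$, and hence $|J|\le\ell$. The set where $x_g$ and $y$ differ is connected, so it lies in one such $J$.

Now apply Lemma~\ref{lem:lower} with $U_0=3nL+2n$. Take $r=2\ell+1$ in case~(i) and $r=2$ in case~(ii).\qed
\end{proof}

At $s=0$ the ground state has weight at least $1-\nu\varepsilon$ on $|\hat x\rangle$, because its expectation of $\sum_i\xi_i\pi_i$ is at most $\nu\varepsilon$. By Proposition~\ref{prop:adiabatic}, the linear schedule started at $|\hat x\rangle$ is then an adiabatic run once its duration is $(nL)^{O(\ell+1)}$ in case~(i), or $(\nu L)^{O(1)}$ in case~(ii). It returns $x^*$ with probability at least $2/3$.

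\subsection{Running-Time Guarantees}
\begin{corollary}[Noisy predictions]
\label{cor:noise}
Let the interaction graph have degree at most $d_E$, where $1\le d_E\le n$. Suppose that $\Pr[I\subseteq\mathcal E]\le p^{|I|}$ for all $I$, where $0<p\le(4\mathrm ed_E)^{-10}$. With probability at least $1-2/n$ over $\hat x$ and $\xi$, there is an adiabatic run from $|\hat x\rangle$ of duration
\begin{enumerate}
\item[(i)] $(nL)^{O(1+\log n/\log(1/p))}$, if $m=1$;
\item[(ii)] $(nL)^{O(1)}$, if $m=\lceil20\log n/\log(1/p)\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
There are at most $n(\mathrm ed_E)^j$ connected sets of size $j$~\cite{bckl}. Each contains at least $j/5$ errors with probability at most $2^jp^{j/5}$. So for $j_0\ge1$,
\[
 \Pr[\ell\ge j_0]\le n\sum_{j\ge j_0}(p^{1/10}/2)^j\le np^{j_0/10}.
\]
Thus $\ell\le20\log n/\log(1/p)$ with probability at least $1-1/n$. In case~(ii), $\nu\le2n(\mathrm ed_E)^m\le2\mathrm ed_En^3$. Apply Theorem~\ref{thm:warm}.\qed
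\end{proof}

\begin{corollary}[What a predicted flow saves]
\label{cor:routing}
Consider any instance of Theorem~\ref{thm:time} with an integer penalty and a unique optimal flow $f^*$. Let $\hat f$ be a feasible flow, and let $\eta=\|\hat f-f^*\|_1/\|f^*\|_1$. Every adiabatic run for $H(s)$ has duration at least $T^{cT}$. With probability at least $1-1/n$, the path with $m=1$ warm-started at the encoding of $\hat f$ has an adiabatic run of duration at most $T^{C(1+\eta T)}$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:time}. For the second, take $E=H_p$, so that $n$ and $L$ are polynomial in $T$. The Hamming bound of~\cite{nik} states that the encodings of $\hat f$ and $f^*$ differ in at most $2B\eta(T-1)R$ bits. Hence $\ell\le10BR\,\eta T$, and Theorem~\ref{thm:warm}(i) applies.\qed
\end{proof}

\begin{remark}[Interpretation and limits]
Up to a polynomial factor, the prediction raises the adiabatic time to the power $O(\eta)$. Since $\eta\le2$, a bad prediction costs at most a constant power. The guarantee uses bias fields of polynomial strength and precision. It compares two annealing paths, and it is not a claim of advantage over classical local search.
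\end{remark}

\section{Conclusions}
\label{sec:conclusions}
The layered structure that makes time-expanded flow tractable at bounded width does not protect the annealing gap. Every node has a holding path, and binary encoding makes a spurious flow along that path energetically favourable. As a result, every sufficiently large admissible instance of polynomial width has a factorially small gap (Theorem~\ref{thm:gap}). Under a separating penalty, every adiabatic run on it is factorially long (Theorem~\ref{thm:time}). Bias fields towards a prediction replace the horizon in the exponent by the size of the largest error cluster (Theorem~\ref{thm:warm}).

We leave three questions open. The first is the case $B=1$, where the fourth-order gain of Lemma~\ref{lem:gain} vanishes. The second is whether the time bound extends to monotone schedules that need not follow the ground state. The third is whether Theorem~\ref{thm:warm} holds on bounded-degree graphs with bias fields of constant strength.

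\end{document}
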